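# Competitive Algorithms for the Online Traveling Purchaser Problem: Metrical Task Systems with Delays and Reordering Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the traveling purchaser problem, all products are known in advance and may be bought in any order. In a metrical task system, products arrive one by one and each must be bought at once. We study the problem between these extremes, in which products arrive online but may wait. Travel costs form a metric on $m$ markets, time is discrete, and travel takes no time. Our algorithms are randomized, face an oblivious adversary, and are not required to run in polynomial time.

When each product arrives with arbitrary prices and a known delay function or deadline, we give an $O(\log^2 m)$-competitive algorithm. On ultrametrics the ratio is $O(\log m)$. Both bounds are optimal, since they match the lower bounds for task systems with no waiting. When products instead wait in a reordering buffer, we obtain the ratio $O(\log m\log(m\Delta))$, where $\Delta$ is the aspect ratio of the metric. This holds for every buffer size, against an optimum with the same buffer.

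## 1 Introduction

**Problem.** Let $M$ be a set of $m\ge2$ markets with metric travel costs $c$. A purchaser starts at a home market, and time proceeds in steps $t=1,2,\dots$. Finitely many products arrive. Product $i$ is revealed in step $r_i$, together with its price $d_{ij}\in[0,\infty]$ at every market $j$. At least one of its prices is finite.

In each step the purchaser sees the new products and then makes a walk of any length from its current position. At the markets on the walk it may buy any *pending* products, that is, products that have arrived and are not yet bought. It pays for travel and purchases, and must eventually buy everything. We consider the two usual ways of limiting the wait.

- *Delays.* Product $i$ arrives with a nondecreasing function $h_i$ such that $h_i(r_i)=0$ and $h_i(t)\to\infty$. Buying it in step $t$ costs an additional $h_i(t)$. The value $\infty$ is allowed and expresses a deadline.
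- *Reordering buffer.* One product arrives per step, and at most $k$ products may be pending at the end of a step. The remaining products are bought when the input ends.

An algorithm is $\rho$-competitive if, on every fixed input, its expected cost is at most $\rho\cdot OPT+K$. Here $OPT$ is the offline optimum, and $K$ does not depend on the sequence of products.

**Applications.** If all products arrive together, this is essentially the traveling purchaser problem (TPP), whose approximability was first studied by Ravi and Salman [RS 99]. One of their motivating examples, from [Ong 82], views markets as the states of a machine, travel as set-up, and prices as state-dependent processing costs. Our problem asks how to run such a machine when jobs arrive over time.

Three well-studied online problems are special cases. If nothing may wait, we obtain *metrical task systems* (MTS) [BLS 92]. If each product is sold at only one market, we obtain *online service with delay* [AGGP 17] in discrete time, and the *reordering buffer problem* [RSW 02]. An MTS algorithm chooses where to serve a job but not when. Algorithms for the other two problems choose when but not where. The purchaser must choose both.

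**Hardness.** Bubeck, Coester and Rabani [BCR 23] proved that the randomized competitive ratio of MTS is $\Omega(\log^2m)$ on some $m$-point metrics and $\Omega(\log m)$ on all of them. These bounds carry over to both of our models (Theorems 1 and 3).

**Related Work.** For offline TPP, Ravi and Salman obtained a polylogarithmic ratio through the group Steiner tree problem. Following Hajiaghayi and Yun [HY 26], Belgi and Nutov [BN 26] gave an $O(\log^2 n)$-approximation for that problem with $n$ groups.

For MTS, the first polylogarithmic ratio is due to Bartal et al. [BBBT 97], and the ratio $O(\log^2m)$ to Bubeck et al. [BCLL 19]. We use a refinement by Coester and Lee [CL 19].

For service with delay, the ratio $O(\log^4m)$ of Azar et al. [AGGP 17] was improved to $O(\log^2m)$ [AT 19] and then to $O(\log m)$ [T 23]. For reordering buffers, the ratios $O(\log m\log k)$ [ER 17] and $O(\log\Delta+\min\{\log m,\log k\})$ [KR 17] are known. Here $\Delta$ is the ratio of the largest to the smallest positive distance. In these results each request names a single point. We know of no earlier polylogarithmic ratio for general task systems in either model.

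We borrow three ideas. Treating future delay as a penalty, and looking as far ahead as a budget permits, comes from Azar and Touitou [AT 20]. Disregarding moves much shorter than the current scale appears in [AT 20, T 23]. Weighting service and movement differently is the idea behind unfair task systems [BBBT 97].

**Our Results.** With delays, we show that the optimal randomized ratio is $\Theta(\log^2m)$ over general metrics and $\Theta(\log m)$ on every ultrametric (Theorem 2 and Corollary 1). These bounds do not depend on the number of products, the prices, the delay functions or $\Delta$.

With a buffer of any size, we obtain $O(\log m\log(m\Delta))$ in general and $O(\log(m\Delta))$ on ultrametrics (Theorem 4). We do not know whether the dependence on $\Delta$ is necessary.

One can encode waiting in a task system by making the pending set part of the state, as is done for matching in [DU 23]. The number of states is then exponential in the number of products. Our main step is to show that a task system on the $m$ markets alone suffices. Each cluster of markets repeatedly solves an offline problem on the recent products, and issues a charge when they can no longer be handled cheaply nearby. An MTS algorithm responds to these charges and tells the purchaser where to stand. The purchaser makes shopping trips from there.

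## 2 Transformation to Metrical Task Systems

### 2.1 Normalization

Subtracting $\min_j d_{ij}$ from all prices of product $i$ lowers the cost of every solution equally. So we assume that each product is free somewhere.

We also cap all prices at $2\,\mathrm{diam}(M)$. This cannot increase $OPT$, and a purchase at the capped price can be replaced by a round trip to a market where the product is free. All prices are now finite.

For $P\subseteq M$, let $d_i(P)=\min_{j\in P}d_{ij}$, and let $\mathrm{mst}(P)$ be the cost of a minimum spanning tree on $P$. Write $z^+=\max\{z,0\}$. Let $N(a,b]$ be the set of products with $a<r_i\le b$.

### 2.2 Clusters

Fix a parameter $1\le\gamma\le2m$, which will be the accuracy of an offline subroutine. Scale all costs so that the smallest positive distance is $4\gamma$. Let $H$ be the least integer with $2^H\ge m\cdot\mathrm{diam}(M)$.

A *hierarchy* is a sequence of partitions of $M$, at levels $0,\dots,H$, each refining the next. The parts at level $\ell$, called *clusters*, have diameter at most $2^\ell$. Level $0$ consists of singletons, and level $H$ consists of the *root* $M$. Clusters at different levels are regarded as distinct, and $C^{\uparrow}$ denotes the parent of $C$.

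For $x\ne y$, let $\delta(x,y)=2^\ell$, where $\ell$ is the lowest level at which $x$ and $y$ share a cluster. Then $\delta$ is an ultrametric and $\delta\ge c$.

We draw a random hierarchy satisfying $\mathbb E\,\delta(x,y)\le D\,c(x,y)$ for all $x,y$. By [FRT 04], this is possible with $D=O(\log m)$. If $c$ is an ultrametric, the balls of radius $2^\ell$ give $D=2$.

Fix an optimal offline solution, and let $Z$ be its cost when travel is measured by $\delta$. Thus $OPT\le Z$ and $\mathbb E Z\le D\cdot OPT$.

### 2.3 Tasks and Trajectories

For each model we give a *closing rule*. After seeing the arrivals of a step, the rule declares that certain clusters *close* in that step. It depends only on the input and the hierarchy. The root never closes, and there are finitely many closings. The *task* of step $t$ is
$$\tau_t(x)=\sum_{C\ni x,\ C\text{ closes in step }t}2^{\mathrm{level}(C)}.$$

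A *trajectory* is a sequence of markets $x_0,x_1,\dots$, where $x_0$ is the home market. Its movement and service costs are
$$\mathrm{mv}(x)=\sum_t\delta(x_{t-1},x_t),\qquad \mathrm{sv}(x)=\sum_t\tau_t(x_t).$$
An MTS algorithm chooses $x_t$ after seeing $\tau_t$. We use the following result.

**Fact 1** (Coester and Lee [CL 19]). *Every $m$-point ultrametric admits a randomized online MTS algorithm with expected service cost $O(Y)$ and expected movement cost $O(Y\log m)$, up to additive terms depending only on the metric. Here $Y$ is the least total cost of an offline trajectory.*

**Lemma 1.** *Let $\lambda\ge1$. Suppose that a closing rule has the following properties for every hierarchy.*

*(a) Given any trajectory $x$ online, the purchaser can buy all products at cost $O(\gamma)(\mathrm{mv}(x)+\mathrm{sv}(x)+2^H)$.*

*(b) Some trajectory $y$ has $\mathrm{mv}(y)+\mathrm{sv}(y)/\lambda=O(Z)$.*

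*Then there is an $O(\gamma D(\lambda+\log m))$-competitive algorithm.*

*Proof.* Give the tasks $\tau_t/\lambda$ to the algorithm of Fact 1 on $(M,\delta)$, staying in place when $\tau_t=0$. These tasks do not depend on that algorithm's random choices. By (b), its trajectory has expected $\mathrm{sv}(x)=O(\lambda Z)$ and expected $\mathrm{mv}(x)=O(Z\log m)$, up to additive constants. Apply (a) and average over the hierarchy. ∎

Both proofs of property (a) use the following notation. Given a trajectory $x$, let $\ell_t$ be the largest $\ell$ such that the level-$\ell$ cluster of $x_{t-1}$ closes in step $t$ or does not contain $x_t$. Put $w_t=2^{\ell_t}$. If there is no such level, put $\ell_t=-1$ and $w_t=0$. We have $\ell_t<H$ and $w_t\le\delta(x_{t-1},x_t)+\tau_t(x_t)$. Hence
$$W:=\sum_tw_t\le \mathrm{mv}(x)+\mathrm{sv}(x).\tag{1}$$

## 3 Purchasing with Delays

### 3.1 Hardness

**Theorem 1.** *With delays, the randomized competitive ratio is $\Omega(\log^2m)$ on some $m$-point metrics and $\Omega(\log m)$ on all of them.*

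*Proof.* Present each task of an MTS instance as a product that must be bought in the step of its arrival. The purchaser's optimum is at most the MTS optimum. An MTS algorithm that moves to the market of each purchase pays no more than the purchaser. The bounds now follow from [BCR 23]. ∎

### 3.2 The Closing Rule

Replace every value of $h_i$ above $2\,\mathrm{diam}(M)$ by $\infty$. This does not change $OPT$, because fetching the product on arrival is cheaper than paying such a delay. Each $h_i$ is now eventually infinite, and we set $h_i(\infty)=\infty$.

For a cluster $C$ at level $\ell$, define the *floor price*
$$p_i(C)=\min\{d_{ij}: c(j,C)\le3\gamma2^\ell\}.$$
At level $0$ we have $p_i(\{x\})=d_{ix}$. For the root $C$ we have $p_i(C)=0$, and we also put $p_i(C^\uparrow)=0$.

Let $P$ be a set of markets meeting $C$, let $Q$ be a set of products, and let $u$ be a time no earlier than their arrivals. Define
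$$V_C(P,Q,u)=\mathrm{mst}(P)+\sum_{i\in Q}\Big(\min\{d_i(P),h_i(u)\}-p_i(C^\uparrow)\Big)^+ .$$
Here each product is either bought in $P$ or left waiting until $u$. Subtracting the floor price will prevent one payment from being counted at too many levels. The function $V_C$ is nondecreasing in $Q$ and in $u$.

We assume a deterministic subroutine that minimizes $V_C$ over $P$ within a factor $\gamma$. Exhaustive search gives $\gamma=1$.

Each non-root cluster $C$, at level $\ell$, divides time into *epochs*, independently of the other clusters. An epoch begins after a step $a$, initially $a=0$. It starts with $u=\infty$ and with $P$ equal to a single market of $C$. In each step $t>a$, the cluster does the following.

1. For $v=t+1,t+2,\dots,u$, call the subroutine on $N(a,t]$ and $v$. If the result has value at most $3\gamma2^\ell$, it replaces $P$. Otherwise, set $u=v-1$ and leave the loop.
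2. Record $P_C(t)=P$.
3. If $u=t$, then $C$ closes. The epoch $(a,t]$ ends and a new one begins.

For all large $v$, the instance in (1) equals the instance for $v=\infty$, so the loop can be cut off there. An epoch without arrivals never ends, so there are finitely many closings. The root has the single epoch $(0,\infty]$, with $P_C(t)=M$.

**Lemma 2.** *Let $(a,b]$ be an epoch of a level-$\ell$ cluster $C$, where possibly $b=\infty$.*

*(i) For every step $t$ of the epoch, $V_C(P_C(t),N(a,t],b)\le3\gamma2^\ell$.*

*(ii) If $b<\infty$, then $V_C(P,N(a,b],b+1)>3\cdot2^\ell$ for every $P$ meeting $C$.*

*Proof.* For the root, the value in (i) is $\mathrm{mst}(M)\le2^H$.

For another cluster, we claim that $V_C(P,N(a,t],u)\le3\gamma2^\ell$ after the loop of step $t$. This is clear if some call succeeded. Otherwise $u=t$. The previous set then still qualifies, because the previous value of $u$ was at least $t$ and the new products have $h_i(t)=0$. Within an epoch, $u$ never increases and its final value is $b$. Thus $u\ge b$ throughout, which gives (i).

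If $b<\infty$, then $u$ was set to $b$ by a failed call on a subset of $N(a,b]$ with $v=b+1$. The optimum of that call exceeds $3\cdot2^\ell$, and monotonicity gives (ii). ∎

### 3.3 Following a Trajectory

Fix a trajectory $x$ of finite cost. The steps with $\ell_t\ge\ell$ cut time into intervals $(a,b]$, which we call *level-$\ell$ phases*. The last one is infinite.

For such a phase, $x_a,\dots,x_{b-1}$ lie in one level-$\ell$ cluster $C$, the cluster of the phase. It does not close strictly between $a$ and $b$, so the phase lies within one epoch of $C$. If $\ell<H$, the phase also lies within a level-$(\ell+1)$ phase whose cluster is $C^\uparrow$.

In step $t$, the purchaser moves to $x_t$ and forms a *batch* $B_t$ with a market set $P_t$.

- If $\ell_t=-1$, then $B_t$ consists of the new products and $P_t=\{x_t\}$.
- If $\ell_t\ge0$, then $B_t$ consists of the pending products that arrived in the level-$\ell_t$ phase ending at $t$. We set $P_t=P_C(t)$, where $C$ is the level-$(\ell_t+1)$ cluster of $x_t$.

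Let $t^*$ be the first step after $t$ with $\ell_{t^*}>\ell_t$, or $\infty$ if there is none. Equivalently, $t^*$ ends the level-$(\ell_t+1)$ phase containing $t$. The batch is *active* in steps $t,\dots,t^*-1$. Batches formed strictly between $t$ and $t^*$ contain only products that arrive after $t$. In step $t^*$, the remaining members of $B_t$ pass to $B_{t^*}$. Thus every pending product belongs to exactly one active batch.

A member $i$ of $B_t$ is *due* in step $s$ if $h_i(s+1)>d_i(P_t)$. Order the members by the first step in which they are due. In each step, for every active batch $B_t$ that has a pending member that is due, the purchaser does the following.

1. Make a round trip through $P_t$ from the current market.
2. Buy all due pending members of $B_t$, at prices $d_i(P_t)$.
3. Also buy the longest prefix of the other pending members whose total price is at most $\gamma w_t$.

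Every product is eventually bought, since it is due once $h_i(s+1)=\infty$.

If $\ell_t=-1$, the trip is free. Otherwise the purchaser remains based in $C$ while the batch is active. It can reach $P_t\cap C$, traverse a doubled spanning tree, and return. By Lemma 2(i), one trip costs at most
$$4w_t+12\gamma w_t\le16\gamma w_t.\tag{2}$$

The next lemma pays for the floor prices that were omitted from $V_C$.

**Lemma 3.** *There are numbers $\beta_i\ge0$ with $\sum_i\beta_i\le6\gamma(W+2^H)$ such that every batch satisfies*
$$\sum_{i\in B_t}\Big(\min\{d_i(P_t),h_i(t^*)\}-\beta_i\Big)^+\le6\gamma w_t.\tag{3}$$

*Proof.* For a product $i$, let $b_\ell$ and $C_\ell$ be the end and the cluster of the level-$\ell$ phase containing $r_i$. Put
$$z_i(\ell)=\min\{p_i(C_\ell),h_i(b_\ell)\},\qquad e_i(\ell)=\big(z_i(\ell)-p_i(C_{\ell+1})\big)^+,\qquad \beta_i=\sum_{\ell<H}e_i(\ell).$$
Since $b_\ell\le b_{\ell+1}$, we have
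$$z_i(\ell)=e_i(\ell)+\min\{z_i(\ell),p_i(C_{\ell+1})\}\le e_i(\ell)+z_i(\ell+1).$$
Also $z_i(H)=0$. Therefore $z_i(\ell)\le\beta_i$ for all $\ell$.

Consider a level-$\ell$ phase with cluster $C$ and at least one arrival, and let $t$ be its last arrival step. The set $P_C(t)$ meets $C$ and has a spanning tree of cost at most $3\gamma2^\ell$. Hence $d_i(P_C(t))\ge p_i(C)$. By Lemma 2(i), the numbers $e_i(\ell)$ of the products arriving in this phase sum to at most $3\gamma2^\ell$. The sum of $2^\ell$ over all phases of all levels is at most $2W+2^{H+1}$. This proves the bound on $\sum_i\beta_i$.

Now let $i\in B_t$ and $\mu_i=\min\{d_i(P_t),h_i(t^*)\}$. If $\ell_t=-1$, then $\mu_i=z_i(0)\le\beta_i$. Otherwise let $\ell=\ell_t+1$ and $C=C_\ell$, so that $t^*=b_\ell$. Then
$$\mu_i\le\big(\mu_i-p_i(C^\uparrow)\big)^++\min\{p_i(C^\uparrow),h_i(b_\ell)\}.$$
The last term is zero if $C$ is the root, and is at most $z_i(\ell+1)\le\beta_i$ otherwise. By Lemma 2(i), the first terms sum over $B_t$ to at most $3\gamma2^\ell=6\gamma w_t$. ∎

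**Lemma 4.** *The purchaser pays $O(\gamma)(\mathrm{mv}(x)+\mathrm{sv}(x)+2^H)$.*

*Proof.* Moving along $x$ costs at most $\mathrm{mv}(x)$. By (1) and Lemma 3, it suffices to prove two claims.

*Claim 1: The trips and purchases made for $B_t$ cost at most $17\big(\sum_{i\in S_t}\beta_i+7\gamma w_t\big)$, where $S_t$ is the set of products bought on these trips.*

*Claim 2: The total delay cost is at most $\sum_i\beta_i+6\gamma W$.*

The sets $S_t$ are disjoint, so Claim 1 can be summed over all batches.

*Proof of Claim 1:* Suppose there are $\kappa\ge1$ trips, the last in step $s<t^*$. Let $X$ be the total price of the members of $S_t$ that are due by step $s$, including those bought before they became due. Each has $d_i(P_t)<h_i(s+1)\le h_i(t^*)$. So (3) gives
$$X\le\sum_{i\in S_t}\beta_i+6\gamma w_t.$$

For a trip other than the last, consider the prefix bought in (3) of the trip procedure, together with the first member left pending. Their total price exceeds $\gamma w_t$. That first member is due on the next trip and is bought there, and the members of the prefix become due no later. Thus all these products are counted in $X$. The sets obtained from different trips are disjoint, so $(\kappa-1)\gamma w_t\le X$.

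By inequality (2), travel costs at most $16(X+\gamma w_t)$. Only the last prefix can contain purchases not counted in $X$, so the purchases cost at most $X+\gamma w_t$. The claim follows.

*Proof of Claim 2:* Suppose $i$ is bought in step $s>r_i$. At the end of step $s-1$, it was pending in an active batch $B_t$ and was not due. Hence $h_i(s)\le d_i(P_t)$ and $s\le t^*$. Its delay is therefore at most $\min\{d_i(P_t),h_i(t^*)\}$. Sum over all products and apply inequality (3). ∎

### 3.4 A Cheap Trajectory

Let $y_t$ be the position of the optimal solution at the end of step $t$.

**Lemma 5.** *We have $\mathrm{mv}(y)\le Z$ and $\mathrm{sv}(y)\le Z+O(\log m)\,OPT$.*

*Proof.* The first bound is the triangle inequality for $\delta$.

For the second, let $\pi_i$ be the price plus the delay that the optimal solution pays for product $i$. Define the nonincreasing function
$$f_i(\rho)=\min\Big\{\pi_i,\ \min\{d_{ij}:c(j,y_{r_i})\le\rho\}\Big\}.$$
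We assign *credits* at each level $\ell$.

- Product $i$ has credit $f_i(2^\ell/m)-f_i(20m\,2^\ell)$.
- A move of the optimal solution of $c$-length $z$ has credit $\min\{z,2^\ell\}$ if $z>2^\ell/m$. We call such a move *long*. Other moves have no credit.

*Claim 1: The credits at all levels sum to $O(\log m)\,OPT$.*

*Claim 2: Let $(a,b]$ be a finite epoch of a level-$\ell$ cluster $C$ with $y_b\in C$. The moves and arrivals in this epoch have level-$\ell$ credit at least $2^\ell$.*

*Proof of Claim 1:* A move of length $z$ receives at most $2z$ from the levels with $2^\ell\le z$. It receives $z$ from each of at most $1+\log_2m$ further levels.

Let $g=\lceil\log_2(20m^2)\rceil$. The level-$\ell$ credit of product $i$ is at most $f_i(2^\ell/m)-f_i(2^{\ell+g}/m)$. These differences telescope to at most $g\pi_i$.

*Proof of Claim 2:* We may assume that the long moves in the epoch have total credit below $2^\ell$. Then their total length is also below $2^\ell$.

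Let $U$ be the set of markets occupied by the optimal solution during the epoch, and let $P$ be the set of markets within distance $2^\ell/m$ of $U$. The long moves, together with the pairs at distance at most $2^\ell/m$, connect $P$. A spanning tree has fewer than $m$ edges, so $\mathrm{mst}(P)\le2\cdot2^\ell$. Since $y_b\in P\cap C$, Lemma 2(ii) gives
$$\sum_{i\in N(a,b]}\Big(\min\{d_i(P),h_i(b+1)\}-p_i(C^\uparrow)\Big)^+>2^\ell.\tag{4}$$

Fix $i\in N(a,b]$. If the optimal solution buys it by step $b$, then $d_i(P)\le\pi_i$. Otherwise $h_i(b+1)\le\pi_i$. Moreover, $P$ contains the ball of radius $2^\ell/m$ around $y_{r_i}$. Hence
$$\min\{d_i(P),h_i(b+1)\}\le f_i(2^\ell/m).$$

The market that defines $p_i(C^\uparrow)$ has distance from $y_{r_i}$ at most
$$\mathrm{mst}(P)+\mathrm{diam}(C^\uparrow)+3\gamma2^{\ell+1}\le10\gamma2^\ell\le20m\,2^\ell.$$
Thus $p_i(C^\uparrow)\ge f_i(20m\,2^\ell)$. Each term of (4) is therefore at most the credit of its product, which proves the claim.

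To finish, fix a level $\ell$. Let $t_1<t_2<\cdots$ be the steps $t$ in which the level-$\ell$ cluster of $y_t$ closes, and let $C_1,C_2,\dots$ be these clusters. Each such step contributes $2^\ell$ to $\mathrm{sv}(y)$.

If $q>1$ and $C_q\ne C_{q-1}$, charge the contribution of $t_q$ to a step $s\in(t_{q-1},t_q]$ in which $y$ changes its level-$\ell$ cluster. Over all levels, step $s$ is charged at most $\delta(y_{s-1},y_s)$. These charges total at most $\mathrm{mv}(y)$.

For every other $q$, either $q=1$ or the epoch of $C_q$ ending at $t_q$ lies in $(t_{q-1},t_q]$. These epochs are disjoint, so by Claim 2 the level-$\ell$ credits pay for them. Claim 1 completes the proof. ∎

Lemmas 4 and 5 verify the hypotheses of Lemma 1 with $\lambda=\log_2m$. This gives our main theorem.

**Theorem 2.** *Given a factor-$\gamma$ subroutine for minimizing $V_C$, the online TPP with metric travel costs and delay functions known on arrival has a randomized $O(\gamma D\log m)$-competitive algorithm.*

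Take $\gamma=1$ and compare with Theorem 1.

**Corollary 1.** *With delay functions known on arrival and no limit on computation, the optimal randomized competitive ratio is $\Theta(\log^2m)$ in the worst case over $m$-point metrics. It is $\Theta(\log m)$ on every $m$-point ultrametric.*

The subroutine is itself an offline TPP computation. Fix a home market in $C$, and give product $i$ the price $(\min\{d_{ij},h_i(u)\}-p_i(C^\uparrow))^+$ at market $j$. Spanning trees and tours differ in cost by at most a factor of two. Trying all homes therefore turns an $\alpha$-approximation for TPP into a subroutine with $\gamma=2\alpha$.

We may assume $\alpha\le m$, since trying every radius and visiting all markets within that radius of home is an $m$-approximation. The reduction to group Steiner tree in [RS 99, Section 2.3], credited there to Konjevod, creates one group per product. Combined with the deterministic polynomial-time algorithm of [BN 26, Corollary 2], it gives $\alpha=O(\log^2n)$ for $n$ products. Finally, the loop of the closing rule need only be run at $v=t+1$ and at the times where some $h_i$ changes.

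**Corollary 2.** *Suppose that a bound $n\ge2$ on the number of products is known, and that delay functions are given on arrival as explicit step functions. Then the ratio $O(\log^2m\log^2n)$ is achievable with polynomial work per step, in addition to the work of the MTS algorithm of Fact 1.*

## 4 Purchasing with a Reordering Buffer

In this section product $t$ arrives in step $t$, for $t=1,\dots,n$. We take $\gamma=1$, so that $H=O(\log(m\Delta))$.

### 4.1 Hardness

**Theorem 3.** *For every buffer size $k\ge0$, the randomized competitive ratio is $\Omega(\log^2m)$ on some $m$-point metrics and $\Omega(\log m)$ on all of them.*

*Proof.* Replace each task $\tau$ of an MTS instance by $2k+1$ products with prices $\tau/(2k+1)$. The purchaser's optimum is at most the MTS optimum.

At least $k+1$ of these products must be bought during their $2k+1$ steps. An MTS algorithm can simulate those steps and move to the cheapest market at which one of them was bought. In total it pays at most twice the purchaser's cost. Apply [BCR 23]. ∎

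### 4.2 The Closing Rule

Delay costs at different levels could simply be added. A buffer must instead be shared among the levels, with no slack. We therefore let each cluster pass its unused capacity to its children.

A *$(C,R)$-schedule for $(a,t]$* starts anywhere in $C$ and walks within $C$ during steps $a+1,\dots,t$. It handles only the products of $N(a,t]$, and leaves at most $R$ of them pending after each step. The cost $|\sigma|$ of a schedule $\sigma$ is its $\delta$-length plus its purchase cost.

The restriction $\sigma(a',t']$ keeps the walks made in $(a',t']$, along with the purchases of products of $N(a',t']$ made in those steps. The costs of restrictions to disjoint intervals sum to at most $|\sigma|$.

Every cluster stores a start time $a(C)$, initially $0$, and a capacity $R(C)$, initially $k$. Every non-root cluster also stores a *plan*, initially empty. A plan is a walk together with purchases along it.

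In step $t$, examine the non-root clusters from the top down, skipping the descendants of any cluster that has just closed. A level-$\ell$ cluster $C$ closes if no $(C,R(C))$-schedule for $(a(C),t]$ has cost at most $2^\ell$. In that case we do the following.

1. If $C^\uparrow$ is not the root, consider all plans that walk within $C^\uparrow$, buy products of $N(a(C^\uparrow),t]$, and have $\delta$-length plus price at most $3\cdot2^{\ell+1}$. Store at $C$ one that minimizes the number $g$ of these products left unbought.
2. If $C^\uparrow$ is the root, store a plan that visits all markets and buys all of $N(0,t]$ for free. Its $c$-length is at most $2^H$. Put $g=0$.
3. Set $a(C)=t$ and $R(C)=R(C^\uparrow)-g$. Give every proper descendant of $C$ these same two values and an empty plan.

These computations ignore what the purchaser has actually bought. In each step, at most one cluster containing any given market closes.

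The new capacity is nonnegative. Indeed, a non-root parent did not close, so it has a schedule of cost at most $2^{\ell+1}$. That schedule is a candidate plan and leaves at most $R(C^\uparrow)$ products unbought.

By construction, every non-root cluster $C$ of level $\ell$ has two properties after step $t$.

**(I1)** We have $a(C^\uparrow)\le a(C)$, and the plan of $C$ leaves exactly $R(C^\uparrow)-R(C)$ products of $N(a(C^\uparrow),a(C)]$ unbought.

**(I2)** Some $(C,R(C))$-schedule for $(a(C),t]$ has cost at most $2^\ell$.

### 4.3 Following a Trajectory

Given a trajectory $x$, the purchaser acts as follows in step $t$, always skipping products that it already owns.

1. Move to $x_t$.
2. For $\ell=0,\dots,\ell_t$, carry out the plan of the level-$\ell$ cluster of $x_t$ and return to $x_t$.
3. Let $C$ be the level-$0$ cluster $\{x_t\}$. Buy at $x_t$ all products of $N(a(C),t]$ except the $R(C)$ that are most expensive there, breaking ties by arrival time.

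When the input ends, one tour of $M$ buys the remaining products for free.

**Lemma 6.** *At most $k$ products are pending after each step, and the total cost is $O(\mathrm{mv}(x)+\mathrm{sv}(x)+2^H)$.*

*Proof.* Let $C_\ell$ be the level-$\ell$ cluster of $x_t$. If $\ell>\ell_t$, this cluster also contains $x_{t-1}$, and neither it nor an ancestor closes in step $t$. Its plan is therefore unchanged. By induction on $t$, the current plans of $C_0,\dots,C_{H-1}$ have all been carried out.

The intervals $(a(C_{\ell+1}),a(C_\ell)]$ for $\ell<H$, together with $(a(C_0),t]$, partition $(0,t]$. By (I1), the number of pending products is at most
$$R(C_0)+\sum_{\ell<H}\big(R(C_{\ell+1})-R(C_\ell)\big)=k.$$

Carrying out a level-$\ell$ plan costs at most $10\cdot2^\ell$, including the travel to its start and back. The plans thus cost at most $20W$ in total.

For the purchases at $x_t$, cut time just before every step with $\ell_t\ge0$. There are at most $W+1$ parts. Within a part, $x_t$, $a(C_0)$ and $R(C_0)$ are constant, so the set of products to be bought at $x_t$ only grows. It is the cheapest set that leaves at most $R(C_0)$ products, so by (I2) its price is at most $1$. These purchases cost at most $W+1$ in total. Now apply (1). ∎

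### 4.4 A Cheap Trajectory

The positions of the optimal solution need not form a cheap trajectory, because that solution may have more free space than a cluster was allotted. We show that this happens only where it has spent enough to pay for a replacement.

Call $(a,t]$ *quiet for $C$, with capacity $R$*, if $a(C)=a$ and $R(C)=R$ after step $t$. Neither $C$ nor an ancestor closes during such an interval.

A *route in $C$ for $(a,t]$* is a sequence $z,z_{a+1},\dots,z_t,z'$ of markets of $C$. Its endpoints are $z$ and $z'$. Its cost is its $\delta$-length plus $\sum_{s=a+1}^t\tau_s(z_s)/H$. Routes for consecutive intervals with matching endpoints can be joined at no extra cost.

**Lemma 7.** *Let $(a,t]$ be quiet for a level-$\ell$ cluster $C$, with capacity $R$. Let $\sigma$ be a $(C,R)$-schedule for $(a,t]$. Then there is a route in $C$ for $(a,t]$, with the same endpoints as $\sigma$, of cost at most $A_\ell|\sigma|$, where $A_\ell=6+\ell/H$.*

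*Proof.* We use induction on $\ell$. For $\ell=0$, staying at the single market costs nothing. Let $\ell\ge1$.

*Case 1: $C$ is the root, or $|\sigma|\le3\cdot2^\ell$.*

*Claim: Let $C'$ be a child of $C$. Suppose that $a'=a$ or that $C'$ closes in step $a'\in(a,t]$. Let $R'$ be the capacity of $C'$ after step $a'$. Then $\sigma(a',t]$ leaves at most $R'$ products pending after each step.*

*Proof of Claim:* If $a'=a$ or $C$ is the root, then $R'=R$. Otherwise, let $g'$ be the number of products of $N(a,a']$ that $\sigma$ never buys. The whole walk of $\sigma$, with its purchases from $N(a,a']$, is among the candidate plans for $C'$ in step $a'$. Hence $R'\ge R-g'$. These $g'$ products occupy the buffer of $\sigma$ throughout $(a',t]$, which proves the claim.

Call a step *crossing* if the walk of $\sigma$ in that step, including its starting point, meets two children of $C$. Such a walk has $\delta$-length at least $2^\ell$.

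Cut $(a,t]$ just before every crossing step. Also cut it just after every non-crossing step in which the child occupied by $\sigma$ closes. For each resulting part $(a',t']$, put $\sigma'=\sigma(a',t']$. It suffices to find a route with the endpoints of $\sigma'$ and cost at most $A_\ell|\sigma'|$.

Suppose first that the part has no crossing step. Then $\sigma'$ stays in one child $C'$, and either $a'=a$ or $C'$ closes in step $a'$. By the claim, $\sigma'$ is a $(C',R')$-schedule. Within the part, $C'$ can close only in step $t'$.

- If it does not close, the induction hypothesis gives a route of cost at most $A_{\ell-1}|\sigma'|$.
- If it closes, the closing rule implies $|\sigma'|>2^{\ell-1}$. Apply the induction hypothesis to $\sigma(a',t'-1]$, and move to the endpoint of $\sigma'$ in step $t'$. The cost is at most $A_{\ell-1}|\sigma'|+2^{\ell-1}/H\le A_\ell|\sigma'|$.

Suppose next that the part begins with a crossing step $s=a'+1$. From the end of that step, $\sigma'$ stays in one child $C'$. In steps $s$ and $t'$, use the positions of $\sigma$ at the ends of those steps.

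The steps strictly between $s$ and $t'$, if any, lie in a quiet interval of $C'$ ending at $t'-1$. By (I2) and the induction hypothesis, that interval has a route in $C'$ of cost at most $A_{\ell-1}2^{\ell-1}$. Use its positions for these steps.

The first move costs at most $2^\ell$. Joining and leaving the borrowed route cost at most $2^{\ell-1}$ each. The tasks in steps $s$ and $t'$ also cost at most $2^{\ell-1}$ each. The total is at most
$$\big(3+A_{\ell-1}/2\big)2^\ell\le A_\ell2^\ell\le A_\ell|\sigma'|.$$

*Case 2: $C$ is not the root and $|\sigma|>3\cdot2^\ell$.* By (I2), some $(C,R)$-schedule for $(a,t]$ has cost at most $2^\ell$. Case 1 turns it into a route of cost at most $A_\ell2^\ell$. Replacing its endpoints by those of $\sigma$ adds at most $2\cdot2^\ell$. The total is at most $3A_\ell2^\ell\le A_\ell|\sigma|$. ∎

Apply Lemma 7 to the root and to the optimal solution on $(0,n]$. We obtain a trajectory $y$ with $\mathrm{mv}(y)+\mathrm{sv}(y)/H\le7Z$. Together with Lemma 6, this verifies the hypotheses of Lemma 1 with $\lambda=H$.

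**Theorem 4.** *For every $k\ge0$, the online TPP with metric travel costs and a reordering buffer of size $k$ has a randomized $O(\log m\log(m\Delta))$-competitive algorithm, with no limit on computation. The offline optimum has a buffer of the same size. On ultrametrics the ratio is $O(\log(m\Delta))$.*

Theorems 3 and 4 give the following.

**Corollary 3.** *If $\Delta$ is polynomial in $m$, then for every buffer size the optimal randomized competitive ratio is $O(\log^2m)$ on general metrics and $\Theta(\log m)$ on ultrametrics.*
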